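# EVEN LINEARITY OF DETERMINISTIC CONTEXT-FREE LANGUAGES IS DECIDABLE, LINEARITY IS NOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language over V is called (p, q)-finite if it is C-finite for the set of contexts C = V^p × V^q. The case p = q gives the even linear languages. We present an algorithm which finds, for a given deterministic pushdown automaton, all ratios p/q for which its language is (p, q)-finite. The same is done for unambiguous linear grammars with a marked centre. In particular, it is decidable whether an unambiguous binary rational relation is synchronous. In contrast, it is undecidable whether a deterministic context-free language is C-finite for a given complete set C, whether it is FG-grammatizable, and whether it is linear.

**Key words.** Context, derivative, C-finite language, even linear language, deterministic pushdown automaton, synchronous relation, skew field.

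**MS Classification.** 68 Q 45, 68 Q 70.

## 1. INTRODUCTION

Developing an idea of M. Novotný, M. Drášil [7] infers a linear grammar from the fragments of a language L, with derivatives in the role of nonterminals. His construction needs a finite set of contexts C, and it stabilizes exactly when L is C-finite and C is complete for L. This raises the question whether the languages to which the method applies can be recognized. The best known case is C = V^p × V^q. It gives the even linear and k-linear languages of Amar and Putzolu [1], [2]. The inference of even linear languages reduces to that of regular ones [16].

For C = {(a, λ); a ∈ V} the question is that of regularity, which is decidable for deterministic context-free languages [14], [17]. Linearity is undecidable for arbitrary context-free grammars [9]. For rational relations, the counterpart of even linearity is synchronicity. It is undecidable in general, and the deterministic case was left open in [6]. Bergsträßer and Ganardi [3] settled that case for all arities, with a polynomial algorithm for binary relations. Their automata start at the ends at which the words are aligned. A pushdown automaton compares words from the opposite ends, so their result does not directly apply even to automata with one turn.

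This paper shows that (p, q)-finiteness is decidable for all deterministic context-free languages, also when p and q are not given (Theorem 6.4). The main step is the same result for unambiguous linear grammars with a marked centre, that is, for unambiguous binary rational relations (Theorem 5.3). Beyond a fixed ratio, Drášil's criterion is undecidable for deterministic languages, with C given or not, and so is linearity (Theorem 3.2). We claim no complexity bounds, and we do not treat unambiguous linear grammars without a marker.

The use of skew fields for automata with several tapes is due to Harju and Karhumäki [10]. Linear dependence among configurations of a pushdown automaton is a basic tool of Sénizergues [13]. Our additional step is to factor out a subspace defined by the rate of growth of a valuation. This yields recurrences whose order is known in advance, although the subspace is never computed.

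## 2. PRELIMINARY DEFINITIONS AND NOTATION

We keep the terminology of [7]. The empty word is λ, and w^R is the mirror image of w. A *context* is a pair of words. Contexts are multiplied by (u, v) ∘ (u′, v′) = (uu′, v′v), and [C] is the monoid generated by C. Sets C are always finite and do not contain (λ, λ). The *derivative* of L by c = (u, v) is L_c = {w; uwv ∈ L}.

A language L is *C-finite* if {L_c; c ∈ [C]} is finite. The set C is *complete* for L if there is a number m such that every word longer than m in any L_c, c ∈ [C], has the form uwv with (u, v) ∈ C. By [7, Theorem 4.10], L is *FG-grammatizable* if and only if some C has both properties. The reader may take this as the definition.

For positive integers p, q put C(p, q) = V^p × V^q. This set is complete for every language. We call L *(p, q)-finite* if it is C(p, q)-finite. Enlarging V does not affect this property. The *imbalance* of (u, v) is q|u| − p|v|.

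Let # be a new symbol, the *marker*. For L ⊆ V\* and K ⊆ V\*#V\* put

ins(L) = {u#v; uv ∈ L},  del(K) = {uv; u#v ∈ K}.

**2.1. Lemma.** *(i) A (p, q)-finite language has finitely many derivatives by contexts whose imbalance lies in a given bounded set. In particular, (p, q)-finiteness depends only on p/q.*

*(ii) The (p, q)-finite languages include the regular ones and are closed under union, intersection, ins and del.*

Proof. (i) Write c = c₀ ∘ c₁ with c₀ ∈ [C(p, q)] as long as possible. Then c₁ has the same imbalance as c, and one of its components is shorter than max(p, q). So there are finitely many possible c₁.

(ii) Only ins and del need an argument. If c contains no marker, then ins(L)_c = ins(L_c). If it contains one, then ins(L)_c = L_{c′}, where c′ is c with the marker deleted. Otherwise the derivative is empty. Similarly, del(K)_c is the union of del(K_c) and the sets K_{c′}, where c′ arises from c by inserting a marker. In both cases (i) applies. □

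A *marked grammar* is a linear grammar with rules of the forms X → aY, X → Ya and X → #, where a ∈ V. Rules X → uYv and X → u#v with u, v ∈ V\* can be brought to this form without losing unambiguity. The languages of unambiguous marked grammars are the sets K = {x#y^R; (x, y) ∈ ρ}, where ρ is an unambiguous rational relation [12].

**2.2. Lemma.** *Let K be generated by a marked grammar.*

*(i) If c contains the marker, then K_c is regular.*

*(ii) If the contexts of [C(p, q)] without marker give finitely many derivatives, then K is (p, q)-finite.*

Proof. (i) The image of a word under a rational relation is regular. Hence K_{(u#, λ)} and K_{(λ, #v)} are regular, and so are their derivatives.

(ii) Split a product of contexts from C(p, q) just after the first factor containing the marker. The first part leads to one of finitely many regular languages, and each of these has finitely many derivatives. □

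In particular, K is (1, 1)-finite exactly when ρ is synchronous.

We shall use the decidability of three problems: equivalence of unambiguous rational relations [10], regularity of the language of a deterministic pushdown automaton [14], and equivalence of deterministic pushdown automata [13].

## 3. ARBITRARY SETS OF CONTEXTS, LINEARITY

A *queue machine* has finitely many states, an initial state, a queue alphabet Γ, a nonempty initial queue w₀, and a set Δ of transitions e = (s, γ, w, s′), at most one for each pair (s, γ). In state s, the transition e removes γ from the front of the queue, appends w and enters s′. The machine stops when no transition applies.

Define morphisms by rd(e) = γ and wr(e) = w. A *path* is a word over Δ whose states fit together, beginning with the initial state. If y is an initial part of the computation, then w₀wr(y) is rd(y) followed by the current queue.

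Call a machine *growing* if all words wr(e) are nonempty and the queue is unbounded unless the machine stops. The usual simulation of a Turing machine, with one blank added in each round, produces a growing machine. Thus halting is undecidable for growing machines. Moreover, no algorithm separates those which stop in a distinguished accepting state, having no transitions, from those which stop in another state.

With any queue machine we associate two subsets of Γ\*#Δ\*:

A = {x#y^R; y is a path, rd(y) = w₀x},

B = {x#y^R; y is a path, x = wr(y)}.

Both are accepted by deterministic pushdown automata with one turn. So their complements are linear.

**3.1. Lemma.** *Suppose that the machine stops with a nonempty queue. Then there is a number l such that no x#y^R ∈ A and x′#y′^R ∈ B agree both in the first l letters of x, x′ and in the first l letters of y, y′. (A shorter word is taken whole.) In particular, some regular set contains B and is disjoint from A.*

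Proof. Let y₁ be the whole computation, and let l exceed |y₁| and |wr(y₁)|. Suppose that the two words agree as stated.

Let y₀ be a prefix of y₁ with which y begins. Then y′ begins with y₀, so x′ and x begin with wr(y₀). Hence rd(y) begins with rd(y₀) followed by the queue reached after y₀. This queue is nonempty, so y continues with the next step of the computation. By induction y begins with y₁ and continues with a further step, which is impossible. □

The proof of (iii) below is related to the undecidability of regular separation due to Szymanski and Williams [15].

**3.2. Theorem.** *For a language L given by a deterministic pushdown automaton, the following questions are undecidable.*

*(i) Is L C-finite, where C is a given set which is complete for every language over the alphabet?*

*(ii) Is L FG-grammatizable?*

*(iii) Is L linear?*

Proof. We start with a growing machine. Let 0 be a new symbol, and let ι be the morphism ι(a) = a0.

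(i) Put L = {ι(x)#ι(y)^R; x#y^R ∈ A}. This language is deterministic. It is also (1, 1)-finite by 2.2. Indeed, a nonempty derivative by a balanced context without marker is determined by the parity of its components' length, the state reached, and the last |w₀| letters seen of w₀x.

Let C = C₁ ∪ C₂ ∪ C₃, where a, b, b′ range over the whole alphabet and

C₁ = {(ι(wr(e)), 0e); e ∈ Δ},  C₂ = {(a, b); a ≠ 0},  C₃ = {(0a, bb′)}.

Every word of length at least four has a context from C₂ ∪ C₃, so C is complete.

Suppose that the machine does not stop. The products of contexts from C₁ along its computation give nonempty derivatives whose words are at least as long as the current queue. Thus L is not C-finite.

Suppose that it stops, and let c ∈ [C] with L_c ≠ ∅. Consider the factors of c preceding the first one with a marker. The positions of the zeros force them to form a sequence in C₁\* or in C₁\*C₂C₃\*. The factors from C₁ spell a path y for which rd(y) is a prefix of w₀wr(y). Since the machine never shortens its queue, y is an initial part of the computation. Hence the product of all the factors considered has bounded imbalance.

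If a further factor exists, it contains the marker. In words of L the marker is at a fixed distance from the middle, so the rest of c has bounded length. By 2.1(i), L is C-finite.

(ii) Take new symbols ¢ and § and put

L = {¢ι(x)#ι(y)^R; x#y^R ∈ A} ∪ {¢ι(x)§ι(y)^R; x#y^R ∈ B}.

This language is deterministic, because the central symbol selects the test to be made.

Suppose that the machine stops, and take l from 3.1. For each (x₀, y₀) ∈ Γ^l × Δ^l we put one *initial* context into C. If no word x#y^R ∈ B has x, y beginning with x₀, y₀, it is (¢ι(x₀), ι(y₀)^R). Otherwise A has no such word, and we take the same context with the innermost zero omitted on each side. We also put into C all contexts

(γ0, 0e) and (0γ₁0γ₂…0γ_k, e0), where γ, γ_i ∈ Γ, e ∈ Δ, k = |wr(e)|.

A nontrivial product with a nonempty derivative starts with an initial context. If no zeros were omitted, it continues only with contexts of the first displayed kind, and only words coming from A remain. Otherwise it continues only with those of the second kind, and only words coming from B remain.

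Let x₁, y₁ be the parts of x, y consumed. In the first case |w₀x₁| − |rd(y₁)| stays constant, and in the second case |x₁| − |wr(y₁)| does. The derivative is determined by the case, the state reached by y₁, and the overhang of one of the two compared words over the other. Hence L is C-finite. Every sufficiently long word of L, or of one of these derivatives, is long on both sides of its central symbol and so has a context from C. Thus C is complete.

Suppose now that the computation is an infinite word Y, and that L is C-finite with C complete. Put X = wr(Y), so that rd(Y) = w₀X. For a long prefix y of Y, remove contexts of C from ¢ι(wr(y))§ι(y)^R until a word of bounded length remains. Let (u, v) be the last product obtained which does not contain §. Then max(|u|, |v|) tends to infinity with |y|.

The word u is a prefix of ¢ι(X), and v^R is a prefix of ι(Y). Therefore L_{(u, v)} contains a word with # and a word with §. As there are finitely many derivatives, both words can be chosen of bounded length. The first shows that |u| − |v| is bounded. The second shows that 2|wr(y′)| − |u| is bounded above, where y′ is the prefix of Y of length ⌊|v|/2⌋. So |wr(y′)| − |y′| is bounded above for arbitrarily long prefixes y′. This is impossible, since the length of the queue is nondecreasing and unbounded.

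(iii) Add transitions by which the accepting state erases the queue, and form A, B for the new machine. If the original machine accepts, the whole computation y satisfies rd(y) = w₀wr(y), so A ∩ B ≠ ∅. If it stops in another state, 3.1 gives a regular set R ⊇ B disjoint from A.

With new letters a, b, c, d, let L consist of the words a^i b^j z c^k d^m, where z ∈ Γ\*#Δ\*, such that

[i = j and (z ∉ A or k = m)] or [i ≠ j and z ∉ B].

A deterministic automaton compares i with j, then tests z for membership in A or in B according to the result, and finally compares k with m.

If z ∈ A ∩ B, then L ∩ a\*b\*zc\*d\* = {a^i b^i z c^k d^k; i, k ≥ 0}. This set is not linear, by the pumping lemma for linear languages, so L is not linear.

If R exists, the condition defining L reads "i = j or z ∉ B" for z ∈ R, and "i ≠ j or z ∉ A or k = m" for z ∉ R. Each alternative defines a linear language, so L is linear. A test for linearity would therefore separate the two kinds of machines. □

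## 4. A SKEW FIELD CONTAINING THE FORMAL SERIES

We use a form of the known embedding of free algebras into skew Laurent series (cf. [8]).

Let F be the field of rational functions over ℂ in commuting variables ξ(a, i), where a ∈ V and i ∈ ℤ. Let σ be its automorphism ξ(a, i) ↦ ξ(a, i + 1). The series Σ_{j ≥ j₀} f_j t^j with f_j ∈ F form a skew field under the rule tf = σ(f)t. We write ord d for the least exponent occurring in d, and ord 0 = ∞.

Let F₀ be the subfield of F generated by the variables with i ≥ 0. Let D₀ be the ring of series with exponents j ≥ 0 and coefficients in F₀. Put

D = ⋃_{e ≥ 0} t^{−e}D₀.

This union is increasing. The assignment a ↦ ξ(a, 0)t sends a word a₁…a_m to ξ(a₁, 0)…ξ(a_m, m − 1)t^m. It embeds the ring ℂ⟨⟨V⟩⟩ of formal series into D₀, and we identify this ring with its image. The order of a formal series is then the least length of a word occurring in it.

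**4.1. Lemma.** *(i) D is a skew field, and ℂ lies in its centre.*

*(ii) If Σ_{|u| = m} u d_u = 0 with all d_u ∈ D₀, then all d_u are zero.*

Proof. (i) D is closed under sums, and under products because t^e D₀ t^{−e} ⊆ D₀ for e ≥ 0. A nonzero element has the form t^{−e}dt^j, where j ≥ 0 and d ∈ D₀ has a nonzero constant term. Such a d is invertible in D₀, so the inverse t^{−j}d^{−1}t^e lies in D. Finally, σ fixes ℂ.

(ii) The coefficients of u d_u are the monomial belonging to u, multiplied by elements of σ^m(F₀). These monomials are distinct and involve only variables with i < m. So they are linearly independent over σ^m(F₀). □

The functions h: V\* → D form a right vector space over D. For a word z define the D-linear operator T_z by (T_z h)(v) = h(zv). Thus T_y T_z = T_{zy}.

Let W be a subspace of dimension at most n, closed under all T_z. For a real θ > 0 put

ν_θ(h) = inf {ord h(v) − θ|v|; v ∈ V\*},  W_θ = {h ∈ W; ν_θ(h) > −∞}.

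We have

ν_θ(h + h′) ≥ min(ν_θ(h), ν_θ(h′)),  ν_θ(hd) = ν_θ(h) + ord d,  ν_θ(T_z h) ≥ ν_θ(h) + θ|z|

for d ≠ 0. Hence W_θ is a subspace closed under all T_z.

The first part of the next lemma is akin to the ultrametric bounds for products of matrices in [4].

**4.2. Lemma.** *(i) If h ∈ W_θ takes its values in ℂ⟨⟨V⟩⟩, then ord h(v) > θ(|v| − n) for every v.*

*(ii) If θ = p/q in lowest terms and q > n, then W_θ = W_{θ′} for θ′ = θ + 1/(nq).*

Proof. Let η > 0 be such that none of η, 2η, …, nη is an integer, and let 0 ≠ h ∈ W_η. We claim that the infimum ν_η(h) can be attained only at words shorter than n.

Suppose that it is attained at v. Then ν_η(T_z h) = ν_η(h) + η|z| for every prefix z of v. If |v| ≥ n, we obtain n + 1 elements of W whose values ν_η are pairwise incongruent modulo ℤ. In a nontrivial linear combination of them, the nonzero terms have distinct values ν_η, so the combination is nonzero. This contradicts dim W ≤ n and proves the claim.

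(i) Let h ≠ 0, and take an irrational η with 0 < η < θ. Then ord h(v) − η|v| tends to infinity with |v|, so its infimum is attained. By the claim, this infimum is at least −η(n − 1). Letting η tend to θ, we get ord h(v) ≥ θ(|v| − n + 1).

(ii) Let 0 ≠ h ∈ W_θ. The finite values of ord h(v) − θ|v| lie in (1/q)ℤ. So the infimum is attained, and by the claim it is exceeded by at least 1/q at all words of length at least n. Thus

ν_θ(T_z h) ≥ ν_θ(h) + θn + 1/q for |z| = n.

Iteration gives ord h(v) ≥ ν_θ(h) + θ|v| + ⌊|v|/n⌋/q, so h ∈ W_{θ′}. The other inclusion is clear. □

**4.3. Lemma.** *Suppose that some D-linear operators on a space U of dimension at most n generate a finite-dimensional algebra 𝔄 over ℂ. Then every product of n³ generators is a ℂ-linear combination of shorter products.*

Proof. We may assume U ≠ 0. Let J be the radical of 𝔄. It is nilpotent, so the subspaces U ⊇ JU ⊇ J²U ⊇ … decrease strictly until they vanish. Hence Jⁿ = 0.

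The algebra 𝔄/J is a product of full matrix algebras over ℂ, of sizes k₁, …, k_r. It has Σk_i orthogonal nonzero idempotents, and these lift to orthogonal idempotents of 𝔄. Their images are independent nonzero subspaces of U. Thus Σk_i ≤ n and dim 𝔄/J ≤ n².

The spans in 𝔄/J of the products of length at most j increase strictly with j until they fill the algebra. So each product of length n² differs from a combination of shorter products by an element of J. The product of n such differences is zero, and expanding it gives the assertion. □

## 5. UNAMBIGUOUS MARKED GRAMMARS

In this section K is generated by an unambiguous marked grammar with n nonterminals, and N = n³. For u, v ∈ V\* put g(u, v) = 1 if u#v ∈ K, and g(u, v) = 0 otherwise. Define G: V\* → D by

G(v) = Σ_u g(u, v) u,

and let W be the right D-space spanned by the functions T_z G.

By unambiguity, g(u, zv) is the number of derivations of u#zv. Cut each derivation at the first moment when the suffix v has been produced, and sort the derivations by the nonterminal X present at that moment. This gives

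G(zv) = Σ_X e_X(v) d_X(z),

where the formal series e_X(v) counts the first parts and d_X(z) counts the second parts. So W lies in the span of the n functions e_X, and dim W ≤ n.

The mirror image of K has a grammar of the same kind and size. Passing to it interchanges the two sides, and also p and q.

**5.1. Theorem.** *The following statements are equivalent.*

*(i) K is (p, q)-finite.*

*(ii) There are finitely many languages K_{(u#, v)} with q|u| ≤ p|v|, and finitely many languages K_{(u, #v)} with p|v| ≤ q|u|.*

*(iii) There are complex numbers α(z, y) and β(z, y), for |z| = N and |y| < N, such that for every z ∈ V^N*

(R)  g(u, zv) = Σ_y α(z, y) g(u, yv)  *whenever* q|u| ≤ p(|v| − n),

(L)  g(uz, v) = Σ_y β(z, y) g(uy, v)  *whenever* p|v| ≤ q(|u| − n).

Proof. Put θ = p/q.

(a) We prove that (i) implies (ii). If q|u| ≤ p|v|, write v = v₁v₀ with |v₀| = ⌈q|u|/p⌉. The contexts (u#, v₀) have bounded imbalance. By 2.1 and 2.2 they give finitely many derivatives, all regular. The language K_{(u#, v)} is a derivative of one of them. The other family is treated symmetrically.

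(b) We prove that (ii) implies (iii). Consider the matrix with entries g(u, zv), whose rows are indexed by the pairs (u, v) with |u| ≤ θ|v|, and whose columns are indexed by all words z. By (ii) it has finitely many distinct rows. Its entries are 0 and 1, so it also has finitely many distinct columns.

If the columns z and z′ coincide, then T_z G − T_{z′}G has order greater than θ|v| at each v, and so it belongs to W_θ. Thus the functions T_z G have finitely many images in W/W_θ. These images span the quotient, and each T_a maps the set of them into itself. Consequently the operators T_z induce a finite monoid on W/W_θ.

By 4.3, for every z ∈ V^N there are numbers α(z, y) with

(1)  T_z G − Σ_{|y| < N} α(z, y) T_y G ∈ W_θ.

By 4.2(i), the value of this function at v contains no word u with |u| ≤ θ(|v| − n). This is (R), and (L) follows by symmetry.

(c) We prove that (iii) implies (i). Let Y be the span of the functions T_z G over ℂ, and put Y₀ = Y ∩ W_θ. Condition (R) implies (1). Applying further operators T_a to (1) and using induction on the length, we get

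(2)  Y = Y₀ + span_ℂ {T_y G; |y| < N}.

Choose k₁, …, k_s ∈ Y₀ forming a basis of the D-span of Y₀. There are words v₁, …, v_s for which the matrix with entries k_i(v_j), in row j and column i, is invertible over D. Choose e ≥ 0 such that all entries of its inverse lie in t^{−e}D₀. Every k ∈ Y₀ takes its values in D₀. Evaluation at v₁, …, v_s therefore shows that

(3)  k = Σ_i k_i d_i with all d_i ∈ t^{−e}D₀.

The number e does not depend on k.

Fix an integer f with θ(f − n) ≥ e. Call a context c = (u₀, v₀) over V *admissible* if |u₀| = pj and |v₀| = qj + f for some j ≥ 0. For a formal series S, let u⁻¹S be the series whose coefficient at x is the coefficient of S at ux. Define a ℂ-linear map on Y by Φ_c(k) = u₀⁻¹k(v₀). Then

Φ_c(T_z G) = Σ_x g(u₀x, zv₀) x.

So the map Φ_c determines the derivative K_c.

Let c be admissible and k ∈ Y₀. By 4.2(i), the series k(v₀) and k_i(v₀) have order at least |u₀| + e. Thus (3) gives

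Σ_{|u| = |u₀|} u · [ u⁻¹k(v₀) − Σ_i (u⁻¹k_i(v₀)) d_i ] = 0.

Each u⁻¹k_i(v₀) has order at least e, so its product with d_i lies in D₀. By 4.1(ii) all the brackets vanish. In particular,

(4)  Φ_c(k) = Σ_i Φ_c(k_i) d_i,

and the coefficients d_i do not depend on c.

Choose N′ ≥ N such that every k_i is a ℂ-linear combination of the functions T_y G with |y| < N′. By (2) and (4), the derivative by an admissible context is determined by the values g(u₀x, yv₀) with |y| < N′.

For such y, the recurrence (L) applies to g(u₀xz, yv₀) as soon as |x| ≥ θ(N′ + f) + n. It expresses this value by values with a shorter first argument, and its coefficients do not depend on c. Hence K_c is determined by the values g(u₀x, yv₀) with

|y| < N′ and |x| < θ(N′ + f) + n + N.

These form a fixed finite number of bits. So the admissible contexts give finitely many derivatives.

Apart from finitely many exceptions, a context of [C(p, q)] without marker has the form c ∘ c′, where c is admissible and c′ has bounded length. Now 2.2(ii) completes the proof. □

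The next lemma limits the ratios that have to be tried. Its first case is a theorem of Carton [5], which the same argument recovers.

**5.2. Lemma.** *K is regular in each of the following cases.*

*(i) K is (p, q)-finite for two different ratios p/q.*

*(ii) K is (p, q)-finite, where p, q are coprime and max(p, q) > n.*

Proof. In both cases we find θ < θ′ such that a recurrence of the form (R) holds whenever |u| ≤ θ′(|v| − n), and one of the form (L) holds whenever θ|v| ≤ |u| − n. In case (i) this follows from 5.1. In case (ii) we may assume q > n by symmetry. We then put θ = p/q and apply 4.2(ii), followed by 4.2(i), to the functions (1).

For a function φ on V\* put

(∂₂φ)(zv) = φ(zv) − Σ_y α(z, y) φ(yv) for |z| = N,

and let ∂₂φ agree with φ on words shorter than N. By induction on the length, ∂₂ is injective. Define ∂₁ symmetrically by means of β. Let ∂₁ act on the first argument of g and ∂₂ on the second. These actions commute and preserve the rank of the matrix (g(u, v)).

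The function ∂₂g vanishes where |u| ≤ θ′(|v| − N − n). So does ∂₁∂₂g, since ∂₁ refers only to first arguments of the same or smaller length. Symmetrically, ∂₁∂₂g vanishes where θ|v| ≤ |u| − N − n. As θ < θ′, only finitely many pairs (u, v) remain.

Thus (g(u, v)) has finite rank, and hence finitely many distinct rows and columns. By 2.2(i) each of them describes a regular language. The words u with a given row form a Boolean combination of the column languages. Therefore K is a finite union of sets R#R′ with R, R′ regular. □

**5.3. Theorem.** *Given an unambiguous marked grammar, one can compute the set of ratios p/q for which its language is (p, q)-finite. This set is empty, has one element, or contains all positive rational numbers. In particular, it is decidable whether an unambiguous binary rational relation is synchronous.*

Proof. For fixed p and q we run two procedures in parallel.

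The first starts with K and repeatedly forms derivatives by contexts from V^p × V^q, discarding those already found. These derivatives effectively have unambiguous marked grammars, so they can be compared by [10]. By 2.2(ii), the procedure stops exactly when K is (p, q)-finite.

The second enumerates the equations (R) and (L), and stops when those listed so far have no common solution. They are linear equations with computable integer coefficients in finitely many unknowns. Such a system is unsolvable exactly when a finite part of it is unsolvable. By 5.1, the procedure stops exactly when K is not (p, q)-finite.

Apply this test first to the pair (n + 1, 1). If the answer is positive, K is regular by 5.2, and all ratios are good. Otherwise K is not regular. By 5.2 at most one ratio is then good, and it suffices to test the pairs with p, q ≤ n. □

## 6. DETERMINISTIC CONTEXT-FREE LANGUAGES

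We begin with a property of all (p, q)-finite languages.

**6.1. Lemma.** *Let L be (p, q)-finite. If S = L_{(x, λ)} for infinitely many words x, then S is regular.*

Proof. Choose r such that p divides |x| + r for infinitely many of these words. It suffices to show that every S_{(y, λ)} with |y| = r is regular. So we may assume that, for infinitely many i, one of the words x has length pi.

Write w ∼ w′ if w and w′ belong to the same derivatives L_c, c ∈ [C(p, q)]. This equivalence has finite index. Write w ∼_i w′ if they belong to the same derivatives S_{(u, v)} with |u| = pj and |v| = q(j + i), j ≥ 0. If |x| = pi, these derivatives are the sets L_{(xu, v)}, so ∼_i is coarser than ∼. There are finitely many such equivalences. Hence ∼_i and ∼_{i′} coincide for some i < i′.

Put e = q(i′ − i). By definition, w ∼_{i′} w′ implies wz ∼_i w′z for |z| = e. Thus ∼_i is preserved by appending words of length e. It follows that the relation "wz ∼_i w′z for all z with |z| < e" is a right congruence of finite index. Each S_{(λ, v)} with |v| = qi is a union of its classes and is therefore regular. So S is regular. □

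We take deterministic pushdown automata in the following standard form (cf. [11]). Stacks are written with the top on the left, and the bottom symbol is never removed. Every pair of a state and a top symbol is stable or unstable. A *stable* pair has one move for each input letter, replacing the top symbol by at most two symbols. An *unstable* pair has only a λ-move, which pops. A word is accepted if the stable configuration reached after reading it has a final state. We write L(s, α) for the language accepted from state s with stack α.

A *two-phase automaton* is a deterministic pushdown automaton, not necessarily in this form, with the following behaviour. It starts in the first phase. There each move reads a letter and pushes one symbol, without looking at the stack. It may pass to the second phase, which has its own states and is never left. There each move pops a symbol or leaves the stack unchanged, and λ-moves are allowed. Acceptance is by the state reached when all λ-moves have been made.

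**6.2. Lemma.** *Let L be accepted by a deterministic pushdown automaton in which every configuration reached by infinitely many words accepts a regular language. Then L is accepted by a two-phase automaton.*

Proof. Let Q be the set of states and Γ the stack alphabet. Put h = |Q|²|Γ| + 1.

(a) In the first phase we simulate the given automaton, keeping at most h top symbols of its stack in a buffer in the finite control. When the buffer overflows, its lowest symbol is pushed onto the real stack. For a letter causing no overflow we push a dummy symbol. Nothing is ever returned to the buffer. The phase ends when the buffer becomes empty. The real stack, without dummies, is then the simulated stack.

We claim that the configuration reached at this moment accepts a regular language. Since the bottom symbol is never removed, there has been an overflow. Let m be the simulated height at the last one. The present height is m − h.

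For each i with m − h < i ≤ m, record the state and the top symbol at the last moment, up to that overflow, when the height was i. Record also the state at the first later moment when the height is i − 1. Two of these h triples coincide. The corresponding ascending and descending parts of the run can be repeated equally often without changing the configuration reached at the end. The ascending part reads at least one letter, because λ-moves do not push. Thus the configuration is reached by infinitely many words, which proves the claim. All left derivatives of L reached afterwards are regular as well.

(b) Fix a stable pair (s, Z), and let 𝒜 be the set of stack remainders α for which L(s, Zα) is regular. Consider the pairs (r, β) reachable from (s, Z), where β may be empty. Call two of them equivalent if

L(r, βα) = L(r′, β′α) for all α ∈ 𝒜.

We show that there are finitely many classes. If Z is the bottom symbol, only α = λ occurs and this is clear. Otherwise identify languages with their characteristic series in D. Determinism gives

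L(r, βα) = H(r, β) + Σ_{s′ ∈ Q} E(r, β, s′) L(s′, α).

Here H(r, β) is the set of words accepted without removing all of β. The set E(r, β, s′) consists of the words read by the computations which remove β and arrive in s′.

The equality L(r, βα) = L(r′, β′α) thus says that a row vector independent of α annihilates the column with entries 1 and L(s′, α), s′ ∈ Q. Choose finitely many α₁, …, α_k ∈ 𝒜 whose columns span the same right D-space as the columns of all α ∈ 𝒜. It suffices to test the equality for these. But L(r, βα_i) is a left derivative of the regular language L(s, Zα_i), so it has finitely many possible values. This proves the finiteness.

(c) The states of the second phase are the states in Q and the classes from (b). In a state s ∈ Q the automaton pops dummies and performs the λ-moves of unstable pairs. When it sees a stable pair (s, Z), it enters the class of (s, Z), leaving Z on the stack.

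If the current class contains a pair (r, λ), the automaton pops Z and enters one such r, fixed in advance. Otherwise the class contains a stable pair, since λ-moves preserve the class. We fix one such pair. It determines whether the class is final and, for each letter, which class comes next.

Let the class of (r, β) with the stack Zα represent the language L(r, βα), dummies being ignored. Whenever the class of (s, Z) is entered from s, the language L(s, Zα) is regular by (a). So α ∈ 𝒜, and the represented language does not depend on the representative. By induction on the moves, it is always the left derivative of L by the input read. Every sequence of λ-moves is finite, since at least every second one pops. Hence the automaton accepts L. □

**6.3. Lemma.** *From a two-phase automaton for L one can construct an unambiguous marked grammar whose language K is (p, q)-finite for exactly the same pairs (p, q) as L.*

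Proof. Let P be the regular set of words at whose end the second phase begins. Put K = ins(L) ∩ P#V\*. Then L = R ∪ del(K), where R is the regular set of words accepted in the first phase. By 2.1(ii), K and L are (p, q)-finite for the same pairs.

The grammar for K constructs an accepting run on uv, with u ∈ P, from the outside. It first produces on the left the prefix of u whose stack symbols are never popped, simulating the first phase. It then guesses the last state of the run and traces the second phase backwards, producing on the right the letters read. On passing a move which pops, it produces the next letter of u and checks that this letter pushes the popped symbol. It may finish with # when the simulated first phase has ended in the state currently traced.

A nonterminal needs to store only two states and a stack symbol. Derivations correspond bijectively to accepting runs which enter the second phase, so the grammar is unambiguous. It remains to bring its rules to the form required in Section 2. □

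We can now prove the main theorem.

**6.4. Theorem.** *Given a deterministic pushdown automaton accepting L, one can compute the set of ratios p/q for which L is (p, q)-finite. This set is empty, has one element, or contains all positive rational numbers. In particular, it is decidable whether a deterministic context-free language is even linear.*

Proof. We run two searches in parallel.

The first looks for a configuration which is reached by infinitely many words and accepts a nonregular language. The words leading to a given configuration effectively form a context-free language, so the former property is decidable. The latter is decidable by [14].

The second enumerates two-phase automata and compares each with the given automaton by [13].

By 6.2 at least one search succeeds. If the first succeeds, the required set is empty by 6.1. If the second succeeds, we compute the set by 6.3 and 5.3. □

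**6.5. Examples.** (a) The language {u#v; u, v ∈ {a, b}\*, |u| ≤ |v|} is deterministic and even linear. The natural automaton turns at the marker, which may lie arbitrarily far from the middle. So the position of the turn does not decide the question.

(b) The language K = {a^i#b^i c^j; i, j ≥ 0} is deterministic and has an unambiguous marked grammar. We have K_{(a^i#, c^j)} = b^i c\* for every j. By 5.1(ii), it is (p, q)-finite for no p, q.

(c) The language {c^j a^i b^i; i, j ≥ 0} is deterministic, linear and not regular. It equals its own left derivative by every c^j. By 6.1, it is (p, q)-finite for no p, q. □
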